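# Well-Posed Rational Covariance Extension with an Order Independent of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a scalar $d$-dimensional spectral density from its covariance lags in $\{-n,\dots,n\}^d$. The rational estimator of the $\nu$-moment problem is guaranteed to be well-posed for all strictly feasible data when $\nu\ge d/2$, so its order grows like $dn/2$. We show that well-posedness does not require this growth. For every $d\ge2$, all such data are matched exactly by a positive rational density with denominator order at most $2n+2$ and numerator order at most $3n+3$, whose coefficients are real-analytic in the data. The construction involves non-explicit choices. It also gives an analytic approximate solution of the $\nu$-moment problem, of order at most $(\nu+3)n+3$, for all $\nu,d\ge2$. The dimension does matter for *uniform* stability. For complex fields and nearest-neighbor lags, an estimator with denominator of total degree at most $\nu$ and numerator of bounded degree can be Lipschitz in the log-spectral distance if and only if $\nu>d/2+1$.

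## I. Introduction

A spectral estimator for a stationary random field is usually expected to reproduce the measured covariance lags and to return a rational function of low order. It should also depend continuously on the data, because the lags are computed from a finite record.

For $d=1$, convex entropy optimization meets all three requirements [5]. The same method works for $d=2$, but for $d\ge3$ the optimal spectrum may acquire a singular part [4], [6]. Exponential densities avoid this difficulty at the cost of rationality [7].

Zhu, Ferrante, Karlsson and Zorzi [3] recovered rationality through an entropy depending on a sufficiently large integer $\nu$. Zhu and Zorzi added generalized cepstral constraints and obtained a well-posed estimator of the form $(P/Q)^\nu$, first for $\nu\ge d/2+1$ [2] and then for $\nu\ge d/2$ [1]. The purpose of lowering $\nu$ is to reduce the complexity of the model: with lags up to $n$ in each variable, its order is $\nu n$. To our knowledge, $\lceil d/2\rceil n$ is the lowest order for which a well-posed rational estimator has been obtained.

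This paper asks whether the factor $d$ is a necessary price of well-posedness. We prove that it is not: denominator order $2n+2$ and numerator order $3n+3$ suffice for every $d\ge2$. The main difficulty is to choose a solution continuously over the whole cone of data. We do so by placing the spectral mass near small hypersurfaces, whose areas are controlled by a convex problem.

We also identify a property that does force the order to grow. For complex fields and nearest-neighbor lags, stability that is uniform over the data requires $\nu>d/2+1$, for any rational estimator with a numerator of bounded degree.

Several ingredients come from elsewhere.

- Generic polynomial costs are used by Nie [8] to select atomic measures, and a cost of one degree higher selects moment-preserving partitions in [9]. We need a single cost that works for all data at once.
- Comparing the area of an algebraic hypersurface with its projections is classical integral geometry [10].
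- Smoothing a level set by a Poisson kernel is familiar from image segmentation [11].
- Our gluing step is the usual one in continuous selection theory [12].

Section II states the problem and Section III introduces the convex program. Section IV constructs the estimator, and Section V applies it to the $\nu$-moment problem. Section VI treats uniform stability, and Section VII concludes.

## II. Problem formulation

Let $d\ge2$ and $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure $\mathrm d\theta$ and $\mathrm d\mu=(2\pi)^{-d}\mathrm d\theta$. An *index set* is a finite set $\Lambda\subset\mathbb Z^d$ with $0\in\Lambda=-\Lambda$. We write $\nu\Lambda$ for the sum of $\nu$ copies of $\Lambda$.

Until Section VI the field is real. Accordingly, $V_\Lambda$ denotes the space of real, even trigonometric polynomials with frequencies in $\Lambda$. It carries the inner product $\langle u,v\rangle=\int uv\,\mathrm d\mu$, the associated norm $\|\cdot\|$, and the supremum norm $\|\cdot\|_\infty$. "Positive" means strictly positive on $\mathbb T^d$.

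Fix $\Lambda$ and put $V=V_\Lambda$. We identify the covariance data with the polynomial $c=\sum_{k\in\Lambda}c_ke^{-i\langle k,\theta\rangle}\in V$. For a finite measure $\rho$, define $\Gamma\rho\in V$ by
$$\langle\Gamma\rho,u\rangle=\int u\,\mathrm d\rho\qquad\forall u\in V,$$
and write $\Gamma\Phi$ for $\Gamma(\Phi\,\mathrm d\mu)$. An even density $\Phi$ matches the covariances exactly when $\Gamma\Phi=c$. Note that $\Gamma u=u$ for $u\in V$.

The strictly feasible data form the open convex cone
$$\mathfrak C_+=\{c\in V:\ \langle c,u\rangle>0\ \text{ for all }u\in V\text{ with }u\ge0,\ u\ne0\}.$$
It contains all data satisfying the feasibility assumption of [1].

We enlarge $\Lambda$ by one step:
$$\Delta=\{0,\ \pm e_i,\ e_i-e_j:\ 1\le i,j\le d\},\qquad \Lambda'=\Lambda+\Delta,\qquad V'=V_{\Lambda'}.$$
If $\Lambda=\{-n,\dots,n\}^d$, the elements of $V'$ have *order* (degree in each variable) at most $n+1$.

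**Problem 1.** Find a continuous map $c\mapsto(A_c,B_c)$ from $\mathfrak C_+$ to pairs of positive polynomials such that $\Gamma(A_c/B_c)=c$. The frequencies of $A_c$ and $B_c$ must lie in a multiple of $\Lambda'$ whose factor depends on neither $d$ nor $\Lambda$.

The range of such a map is a model class in which the moment equations have exactly one solution, and this solution is continuous in the data. This is what we mean by well-posedness. The next example shows that the model class of [1] cannot serve, however its numerator is tuned.

**Example 1.** Let $\Lambda=\{0,\pm e_1,\dots,\pm e_d\}$ and $\Phi=(P/Q)^\nu$, with $P,Q\in V$ positive and $\nu<d/2$. Write $P=P(0)+\sum_jp_j(1-\cos\theta_j)$ and put
$$\tilde P=\tfrac12P(0)+\sum_{p_j>0}p_j(1-\cos\theta_j).$$
Positivity gives $2\sum_{p_j<0}|p_j|<P(0)$, so $\tilde P\le P\le2\tilde P$ on $[-\pi/2,\pi/2]^d$. If $\tau\ge1$ and $\tau\theta$ lies in this cube, then $\tilde P(\theta)\le\tilde P(\tau\theta)\le\tau^2\tilde P(\theta)$. The same holds for $Q$, and hence $\Phi(\tau\theta)\ge(4\tau^2)^{-\nu}\Phi(\theta)$.

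The mass of $\Phi$ in $[-\pi/(2\tau),\pi/(2\tau)]^d$ is therefore at most $4^\nu\tau^{2\nu-d}c_0$. This is below $c_0/2$ for a large fixed $\tau$. Thus data with all ratios $c_{e_j}/c_0$ close to one cannot be matched.

## III. A penalized convex problem

We shall optimize over an affine space $h+V$ with $h\in V'$. The purpose of $h$ is to keep the set of singular zeros
$$\Sigma(q)=\{\theta:\ q(\theta)=0,\ \nabla q(\theta)=0\}$$
small. Call points $x_1,\dots,x_N\in\mathbb T^d$ *independent* if their evaluation functionals on $V$ are linearly independent.

**Lemma 1.** *There is $h\in V'$ such that, for every $q\in h+V$, we have $\Sigma(q)=\{\pm x_1,\dots,\pm x_N\}$ for some $N\ge0$ and some independent points $x_1,\dots,x_N$.*

*Proof.* Call $x=(x_1,\dots,x_N)$ a *circuit* if its points are distinct up to sign and form a minimal dependent family. Then $2\le N\le\dim V+1$. The dependence relation is unique up to a scalar, and none of its coefficients vanishes. It suffices to find $h$ such that no $\Sigma(q)$ with $q\in h+V$ contains a circuit.

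Let $Y_N$ be the set of pairs $y=(x,a)$, where $x$ is a circuit, $a\in\mathbb R^N$ is a unit vector, and $\sum_ja_ju(x_j)=0$ for all $u\in V$. With $\mathbb T^d$ embedded in $\mathbb R^{2d}$, this set is semialgebraic. It is therefore a finite union of smooth submanifolds [13, Prop. 2.9.10]. Put
$$f_h(y)=\sum_ja_jh(x_j).$$

For fixed $y$, the linear functional $h\mapsto f_h(y)$ is nonzero on $V'$. Indeed, suppose that it vanishes. Since $wu\in V'$ for $w\in V_\Delta$ and $u\in V$, the vector $(a_jw(x_j))_j$ is then a dependence relation. Uniqueness gives $w(x_1)=w(x_2)$ for all $w\in V_\Delta$. But the functions $\cos\theta_i$ and $\cos(\theta_i-\theta_j)$ determine all products $\sin\theta_i\sin\theta_j$, and hence determine $\theta$ up to sign. So $x_1=\pm x_2$, a contradiction.

For each submanifold $Y$ above, it follows that $Z=\{(y,h)\in Y\times V':f_h(y)=0\}$ is a smooth hypersurface. Suppose that $f_h|_Y$ and its differential both vanish at $y$. Then every tangent vector $(\dot y,\dot h)$ to $Z$ at $(y,h)$ satisfies $f_{\dot h}(y)=0$, so $h$ is a critical value of the projection $Z\to V'$. By Sard's theorem, we can choose $h$ that is not a critical value for any of these finitely many projections.

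Suppose now that $\Sigma(h+u)$ contains a circuit $x$, with unit relation $a$. Then $f_{h+u}$ and its differential vanish at $(x,a)$. Since $f_{h+u}=f_h$ on $Y_N$, this contradicts the choice of $h$. ∎

Fix such an $h$. Let $\mathrm{pr}_i:\mathbb T^d\to\mathbb T^{d-1}$ delete the $i$-th coordinate, and call its fibers *coordinate circles*. Define the *shadow* of an open or closed set $E$, and a penalty for negativity, by
$$\operatorname{sh}(E)=\sum_{i=1}^d|\mathrm{pr}_i(E)|,\qquad 
G(q)=\sum_{i=1}^d\int_{\mathbb T^{d-1}}\Big(-\min_{\theta_i}q\Big)_+\,\mathrm d\theta'.$$
Here $|\cdot|$ is Lebesgue measure and $\theta'=\mathrm{pr}_i(\theta)$. The functional $G$ is nonnegative, continuous, convex and positively homogeneous. It vanishes exactly when $q\ge0$.

For $c\in\mathfrak C_+$ and $r>0$, consider
$$\min_{u\in V}\ \ \langle c,u\rangle+\frac1r\,G(h+u)+\frac r2\|u\|^2. \tag{1}$$
The objective is strongly convex in $u$ and jointly continuous in $(u,c,r)$. Its minimizer $u_{c,r}$ is therefore unique and continuous in $(c,r)$. Put $q_{c,r}=h+u_{c,r}$.

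For $q\in h+V$, let $\sigma_q$ be the $(d-1)$-dimensional Hausdorff measure on $\{q=0\}$. By Lemma 1, this set is a smooth hypersurface away from finitely many points. Let $n'$ bound the order of the elements of $V'$.

**Lemma 2.** *For every $q\in h+V$,*
$$\sigma_q(\mathbb T^d)\le2n'\operatorname{sh}(\{q<0\}). \tag{2}$$
*If $U$ is an open ball of radius less than $\pi$ and $q>0$ on $\partial U$, then*
$$\operatorname{sh}(\{q\le0\}\cap U)\le d\,\sigma_q(U). \tag{3}$$
*Moreover, for $u=u_{c,r}$, $q=q_{c,r}$ and every $g\in V$,*
$$\operatorname{sh}(\{q<0\})\le r\langle c+ru,1\rangle, \tag{4}$$
$$r\langle c+ru,g\rangle\le\|g\|_\infty\operatorname{sh}(\{q\le0,\ g\ge0\}). \tag{5}$$

*Proof.* The unit normal $\omega$ to $\{q=0\}$ satisfies $\sum_i|\omega_i|\ge1$. By the area formula, $\int|\omega_i|\,\mathrm d\sigma_q$ is the integral over $\mathbb T^{d-1}$ of the number of simple zeros of $q$ on the corresponding coordinate circle. This number is at most $2n'$, and it is zero unless the circle meets $\{q<0\}$. This proves (2).

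A coordinate segment from a point of $\{q\le0\}\cap U$ to $\partial U$ contains a zero of $q$ in $U$. Thus $\{q\le0\}\cap U$ and $\{q=0\}\cap U$ have the same projections. Projections do not increase Hausdorff measure, so (3) follows.

For $t>0$ we have $G(q)-G(q+t)\ge t\operatorname{sh}(\{q\le-t\})$. Compare $u$ with $u+t$ in (1), divide by $t$, and let $t\downarrow0$. This gives (4).

Finally, replace $q$ by $q-tg$. On each coordinate circle the integrand of $G$ increases by at most $t\|g\|_\infty$. It increases only if $q-tg<0$ and $g>0$ at a minimum point of $q-tg$ on that circle. In that case the circle meets
$$E_t=\{q\le t\|g\|_\infty,\ g\ge0\}.$$
Hence $G(q-tg)-G(q)\le t\|g\|_\infty\operatorname{sh}(E_t)$. As $t\downarrow0$, the compact sets $E_t$ decrease to $E_0$, and so their projections decrease to those of $E_0$. Comparing $u$ with $u-tg$ in (1) now gives (5). ∎

## IV. An analytic solution in every dimension

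We first match the data approximately by a weighted surface measure. We then replace that measure by a rational density, and finally remove the error.

### A. Approximate matching by surface measures

For small $r$, the zero set of $q_{c,r}$ consists of tiny pieces near finitely many points. Lemma 2 shows that every piece needed to represent $c$ has area comparable to $r$, regardless of its shape. A polynomial weight can then correct the ratios between the areas.

**Proposition 1.** *Let $c^*\in\mathfrak C_+$ and $\eta>0$. There is $r_0>0$ with the following property. Whenever $c\in\mathfrak C_+$, $\|c-c^*\|<r_0$ and $0<r<r_0$, some positive $R\in V'$ satisfies*
$$\|c-\Gamma(R\,\sigma_{q_{c,r}})\|_\infty<\eta.$$

*Proof.* Suppose that no such $R$ exists along sequences $c_l\to c^*$ and $r_l\to0$. Write $u_l,q_l,\sigma_l$ for the corresponding objects. We pass to subsequences when needed.

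*Step 1: a nonnegative limit.* Comparison with the constant $u=\|h\|_\infty$ in (1) gives
$$\langle c_l,u_l\rangle+G(q_l)/r_l\le C. \tag{6}$$
If $\|u_l\|\to\infty$, let $v$ be a limit of $u_l/\|u_l\|$. Then (6) gives $\langle c^*,v\rangle\le0$ and $G(v)=0$. Thus $v\ge0$ and $v\ne0$, which contradicts $c^*\in\mathfrak C_+$.

We may therefore assume that $q_l\to F\in h+V$. By (6), $G(F)=0$, so $F\ge0$. Every zero of $F$ is then singular. By Lemma 1, the zeros are $\pm x_1,\dots,\pm x_N$, and there are $\ell_j\in V$ with $\ell_j(x_i)=1$ for $i=j$ and $\ell_j(x_i)=0$ otherwise.

*Step 2: the zeros represent $c^*$.* Suppose that $g\in V$ is negative at every $x_j$. Then $\{q_l\le0,\ g\ge0\}$ is empty for large $l$, and (5) gives $\langle c^*,g\rangle\le0$. By subtracting a small constant, the same conclusion holds when all $g(x_j)\le0$.

Apply this to $-\ell_j$, and to $\pm(g-\sum_jg(x_j)\ell_j)$ for arbitrary $g\in V$. We obtain
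$$\langle c^*,g\rangle=\sum_j\alpha_jg(x_j)\quad\forall g\in V,\qquad \alpha_j=\langle c^*,\ell_j\rangle\ge0. \tag{7}$$

*Step 3: comparable areas.* Choose small open balls around the zeros of $F$, with disjoint closures. Let $U_j$ be the union of the balls around $x_j$ and $-x_j$. By (2) and (4), the measures $\sigma_l/r_l$ have bounded mass. We may assume that $\sigma_l(U_j)/r_l\to a_j\in[0,\infty)$. Their supports approach the zero set of $F$, so
$$\frac1{r_l}\int f\,\mathrm d\sigma_l\to\sum_ja_jf(x_j) \tag{8}$$
for every even continuous $f$.

If $\alpha_j>0$, take $g=\ell_j-\alpha_j/(2\langle c^*,1\rangle)$. Then $\langle c^*,g\rangle=\alpha_j/2$, and $g$ is negative at all zeros of $F$ other than $\pm x_j$. For large $l$ we thus have $\{q_l\le0,\ g\ge0\}\subset U_j$, and $q_l>0$ on $\partial U_j$. By (5) and (3),
$$\alpha_j/2\le d\,\|g\|_\infty\,a_j.$$
Hence $a_j>0$ whenever $\alpha_j>0$.

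*Step 4: the weight.* Put $b_j=\alpha_j/a_j$ if $\alpha_j>0$, and $b_j=0$ otherwise. For $\tau>0$, the polynomial $\tau+\sum_jb_j\ell_j$ is positive on the zero set of $F$. Therefore
$$R_0=\tau+\sum_jb_j\ell_j+KF\in V'$$
is positive on $\mathbb T^d$ for large $K$. By (7) and (8), for every $g\in V$,
$$\frac1{r_l}\int gR_0\,\mathrm d\sigma_l\to\langle c^*,g\rangle+\tau\sum_ja_jg(x_j).$$
For small $\tau$ and large $l$, the weight $R=R_0/r_l$ thus has the required property. This is a contradiction. ∎

### B. From surface measures to rational densities

For $q\in V'$ and $\delta>0$, define
$$S_{q,\delta}=\frac{\delta\,|\nabla q|^2}{q^2+\delta^2|\nabla q|^2+\delta^4}. \tag{9}$$
Its numerator and denominator belong to $V_{2\Lambda'}$, and the denominator is positive.

**Lemma 3.** *Let $q_l\to q$ in $h+V$, and let $\delta_l\to0$ with $\delta_l>0$. Then $S_{q_l,\delta_l}\,\mathrm d\theta$ converges weakly to $\pi\sigma_q$. Moreover, $\int S_{q_l,\delta_l}^{\,p}\,\mathrm d\mu\to0$ for every $p\in(0,1)$.*

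*Proof.* We begin with a bound on small cubes. Let $\varphi\not\equiv0$ be a univariate trigonometric polynomial of degree at most $n'$, and put $y=|\varphi'/\varphi|$. Factoring $e^{in't}\varphi(t)$ gives
$$y(t)\le n'+\sum_j|e^{it}-z_j|^{-1},$$
with at most $2n'$ roots $z_j$. Hence $|\{y>s\}|\le C/s$ for all $s>0$, where $C$ depends only on $n'$. Consequently,
$$\int_{\mathbb T}\frac{\delta y^2}{1+\delta^2y^2}\,\mathrm dt=\int_0^\infty|\{y>s\}|\,\frac{2\delta s}{(1+\delta^2s^2)^2}\,\mathrm ds\le\frac{\pi C}2.$$
We also have
$$S_{q,\delta}\le\sum_{i=1}^d\frac{\delta(\partial_iq)^2}{q^2+\delta^2(\partial_iq)^2+\delta^4}.$$
Integrate the $i$-th term first in $\theta_i$, noting that it vanishes on circles where $q\equiv0$. For any cube $I$ of side $s$, we obtain
$$\int_IS_{q,\delta}\,\mathrm d\theta\le C's^{d-1}, \tag{10}$$
uniformly in $q\in V'$ and $\delta>0$.

The set $\Sigma(q)$ is finite, and $\sigma_q$ is finite and has no atoms. By (10) and $d\ge2$, it suffices to consider continuous test functions $f$ vanishing near $\Sigma(q)$. On compact sets where $q\ne0$, the densities tend to zero uniformly.

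By a partition of unity, we may thus assume that $f$ is supported in a small box around a regular zero. After relabeling coordinates, we may also assume that $\partial_1q\ne0$ on the closed box and that $q$ has opposite signs on its two faces normal to $e_1$. For large $l$, change variables from $\theta_1$ to $\tau=q_l/\delta_l$:
$$\int fS_{q_l,\delta_l}\,\mathrm d\theta=\iint\frac{f\,|\nabla q_l|^2}{(\tau^2+|\nabla q_l|^2+\delta_l^2)\,|\partial_1q_l|}\,\mathrm d\tau\,\mathrm d\theta'.$$
The integrand is bounded by a constant times $(1+\tau^2)^{-1}$. By dominated convergence, the limit is
$$\pi\int \Big(f\,\frac{|\nabla q|}{|\partial_1q|}\Big)\Big|_{q=0}\,\mathrm d\theta'=\pi\int f\,\mathrm d\sigma_q.$$

For the last assertion, let $E$ be an open neighborhood of the null set $\{q=0\}$. By (10) and Hölder's inequality, the integral of $S_{q_l,\delta_l}^{\,p}$ over $E$ is at most a constant times $\mu(E)^{1-p}$. Outside $E$ the densities tend to zero uniformly. Since $\mu(E)$ can be made arbitrarily small, the assertion follows. ∎

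### C. Exact matching and analytic dependence

We use two standard facts about an open subset $X$ of a Euclidean space.

1. A positive function on $X$ that is locally bounded away from zero has a positive continuous strict minorant. This follows from a partition of unity.
2. If $f:X\to\mathbb R^k$ and $\eta:X\to(0,\infty)$ are continuous, some real-analytic $g$ satisfies $|f-g|<\eta$ on $X$. This is Whitney's approximation theorem [14, Lemma 6].

**Theorem 1.** *Let $d\ge2$ and let $\Lambda$ be any index set. There is a real-analytic map*
$$\mathfrak C_+\ni c\longmapsto(A_c,B_c)\in V_{3\Lambda'}\times V_{2\Lambda'}$$
*such that $A_c$ and $B_c$ are positive and*
$$\int_{\mathbb T^d}e^{i\langle k,\theta\rangle}\frac{A_c}{B_c}\,\mathrm d\mu=c_k\qquad\forall k\in\Lambda.$$
*For $\Lambda=\{-n,\dots,n\}^d$, their orders are at most $3n+3$ and $2n+2$, respectively. Given $p\in(0,1)$ and $\varepsilon>0$, the map can be chosen so that $\int(A_c/B_c)^p\,\mathrm d\mu<\varepsilon$ for every $c$.*

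*Proof.* *Step 1: reserve some white noise.* The cone $\mathfrak C_+$ is open and convex. By the first fact, there is a continuous $t(c)>0$ such that
$$\bar c:=c-t(c)\in\mathfrak C_+,\qquad (2t(c))^p<\varepsilon/2.$$
Here $t(c)$ is regarded as a constant polynomial.

*Step 2: choose the hypersurface.* Proposition 1 and the first fact give a continuous $r(c)>0$ with the following property. With $q(c)=q_{\bar c,r(c)}$, for each $c$ there is a positive $R\in V'$ such that
$$\|\bar c-\Gamma(R\,\sigma_{q(c)})\|_\infty<t(c).$$
The map $c\mapsto q(c)$ is continuous.

*Step 3: choose the weight and the width.* Fix $c^*$, take a weight from Step 2 at $c^*$, and multiply it by $(2\pi)^d/\pi$. Call the result $R$. Lemma 3 allows $q$ and $\delta$ to vary together. Hence there are a neighborhood $O$ of $c^*$ and $\delta_0>0$ such that
$$\|\bar c-\Gamma(RS_{q(c),\delta})\|_\infty<t(c),\qquad \|R\|_\infty^p\int S_{q(c),\delta}^{\,p}\,\mathrm d\mu<\frac\varepsilon2 \tag{11}$$
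for all $c\in O$ and $0<\delta<\delta_0$.

Cover $\mathfrak C_+$ by such neighborhoods $O_j$, with weights $R_j$ and thresholds $\delta_j$. Take a partition of unity $\{\chi_j\}$ with locally finite supports contained in the $O_j$. By the first fact, there is a continuous $\delta(c)>0$ that is smaller than $\delta_j$ on the support of $\chi_j$, for every $j$.

For fixed $c$ and $\delta$, the positive polynomials satisfying (11) form a convex set. Thus $R(c)=\sum_j\chi_j(c)R_j$ is continuous and positive, and it satisfies (11) with $\delta=\delta(c)$.

*Step 4: remove the error.* Define
$$T=c-\Gamma(RS_{q,\delta})\in V,\qquad \Phi=T+RS_{q,\delta}. \tag{12}$$
Since $\Gamma T=T$, we have $\Gamma\Phi=c$ for all values of the parameters. For the choices above, (11) gives $0<T<2t(c)$. Subadditivity of $x\mapsto x^p$ then gives $\int\Phi^p\,\mathrm d\mu<\varepsilon$.

*Step 5: analyticity.* The conditions
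$$\delta>0,\qquad R>0,\qquad T>0,\qquad\int\Phi^p\,\mathrm d\mu<\varepsilon$$
define an open set of quadruples $(c,q,\delta,R)$. It contains the graph of the continuous map $c\mapsto(q(c),\delta(c),R(c))$. By Whitney's theorem, it also contains the graph of a real-analytic map on $\mathfrak C_+$.

The denominator in (9) never vanishes and the torus is compact, so $T$ is real-analytic in $(c,q,\delta,R)$. The polynomials
$$B_c=q^2+\delta^2|\nabla q|^2+\delta^4,\qquad A_c=TB_c+\delta R\,|\nabla q|^2$$
therefore have all the stated properties. ∎

**Remark 1.** For complex fields, let $V_\Lambda$ consist of all real-valued trigonometric polynomials with frequencies in $\Lambda$. Theorem 1 holds with the same proof, with single points in place of the pairs $\pm x$. In Lemma 1, $V_\Delta$ then separates the points of $\mathbb T^d$.

## V. The $\nu$-moment problem without a regularity condition

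Fix an integer $\nu\ge2$ and put $p=(\nu-1)/\nu$. Up to an increasing affine change of the objective, the $\nu$-moment problem of [1], [2] is to maximize
$$H(\Phi)=\frac1p\int\Phi^p\,\mathrm d\mu$$
over $\Phi\ge0$, subject to $\Gamma\Phi=c$ and
$$m_k(\Phi):=\frac1p\int e^{i\langle k,\theta\rangle}\Phi^p\,\mathrm d\mu=m_k,\qquad k\in\Lambda\setminus\{0\}.$$
Identify $m$ with an element of $V$ having zero constant term. The dual function used in [1] is the convex function
$$J_\nu(P,Q)=\frac1{\nu-1}\int\frac{P^\nu}{Q^{\nu-1}}\,\mathrm d\mu+\langle c,Q\rangle-\langle m,P\rangle,$$
defined, possibly with value $+\infty$, for nonnegative $P,Q\in V$ with $\int P\,\mathrm d\mu=1$.

For $\lambda>0$ we place a barrier on both variables:
$$\min_{P,Q}\ J_\nu(P,Q)+\beta(P,Q),\qquad \beta(P,Q)=\lambda\int(P^{-d}+Q^{-d})\,\mathrm d\mu. \tag{13}$$
The barrier on $Q$ causes a covariance mismatch. Theorem 1 repairs it with little effect on the cepstral coefficients.

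**Theorem 2.** *Let $d,\nu\ge2$ and $\lambda>0$. For every $c\in\mathfrak C_+$ and every $m$, problem (13) has a unique minimizer $(P,Q)$, and both polynomials are positive. There are positive $A\in V_{3\Lambda'}$ and $B\in V_{2\Lambda'}$ such that $P,Q,A,B$ are real-analytic in $(c,m)$ and*
$$\Phi_\lambda=(P/Q)^\nu+A/B$$
*satisfies $\Gamma\Phi_\lambda=c$ and*
$$|m_k(\Phi_\lambda)-m_k|\le\lambda\Big(2+d\int P^{-d-1}\,\mathrm d\mu\Big),\qquad k\in\Lambda\setminus\{0\}. \tag{14}$$

*Suppose in addition that $J_\nu$ attains its minimum $J^*$ at a pair $(P_0,Q_0)$ with $P_0$ positive; $Q_0$ may have zeros. Then, as $\lambda\to0$, the right side of (14) tends to zero and $H(\Phi_\lambda)\to J^*$. Every density satisfying all the moment constraints has $H(\Phi)\le J^*$.*

For $\Lambda=\{-n,\dots,n\}^d$, the denominator and numerator of $\Phi_\lambda$ have orders at most $(\nu+2)n+2$ and $(\nu+3)n+3$.

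*Proof.* The admissible $P$ form a bounded set. Also, $\langle c,Q\rangle\ge\gamma\|Q\|$ for all $Q\ge0$, with some $\gamma>0$. Hence the sublevel sets of (13) are bounded.

A nonnegative polynomial with a zero at $x$ is $O(|\theta-x|^2)$, so its power $-d$ is not integrable. By Fatou's lemma, the objective tends to $+\infty$ at the boundary. Its Hessian is positive definite in the interior. Thus the minimizer is unique and interior, and it is analytic in $(c,m)$ by the implicit function theorem.

The stationarity equations are
$$c=\Gamma\big((P/Q)^\nu\big)+\lambda d\,\Gamma(Q^{-d-1}), \tag{15}$$
$$m_k=\int e^{i\langle k,\theta\rangle}\Big[\frac1p(P/Q)^{\nu-1}-\lambda d\,P^{-d-1}\Big]\mathrm d\mu. \tag{16}$$
The last term of (15) belongs to $\mathfrak C_+$. Apply to it the map of Theorem 1 with $\varepsilon=\lambda$, obtaining $A/B$. Then $\Gamma\Phi_\lambda=c$. Moreover,
$$0\le\Phi_\lambda^p-(P/Q)^{\nu-1}\le(A/B)^p. \tag{17}$$
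Since $1/p\le2$, (16) and (17) imply (14).

Under the additional hypothesis, $J_\nu(P_0,Q_0+s)\le J^*+sc_0$ for $s>0$. Use this pair as a competitor in (13), and let first $\lambda\to0$ and then $s\to0$. This shows that
$$J_\nu(P,Q)\to J^*,\qquad\beta(P,Q)\to0.$$

By convexity, the derivative of $J_\nu$ at $(P,Q)$ in the direction $(P_0-P,\ Q_0+s-Q)$ is at most $sc_0$. By stationarity, the derivative of $\beta$ in that direction is at least $-sc_0$. Explicitly,
$$\lambda d\int\big[P_0P^{-d-1}+(Q_0+s)Q^{-d-1}\big]\mathrm d\mu\le d\,\beta(P,Q)+sc_0.$$
Letting $s\downarrow0$ gives $\lambda\int P^{-d-1}\mathrm d\mu\le\beta(P,Q)/\min P_0$, which tends to zero.

Next, pair (15) with $Q$ and (16) with $P-1$. This yields
$$J_\nu(P,Q)=H\big((P/Q)^\nu\big)+d\,\beta(P,Q)-\lambda d\int P^{-d-1}\,\mathrm d\mu.$$
Together with (17), this gives $H(\Phi_\lambda)\to J^*$. The final assertion follows by integrating Young's inequality,
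$$\frac1pP_0\Phi^p-Q_0\Phi\le\frac{P_0^\nu}{(\nu-1)Q_0^{\nu-1}}.\qquad∎$$

## VI. Uniform stability and the condition $\nu>d/2+1$

Theorem 1 does not bound the sensitivity of the estimator near the boundary of $\mathfrak C_+$. We now show that a uniform bound in log-spectral distance forces the degree to grow with $d$.

In this section the field is complex, as in Remark 1, and
$$\Lambda=\{0,\pm e_1,\dots,\pm e_d\}.$$
Thus $\nu\Lambda$ consists of the frequencies with $\sum_j|k_j|\le\nu$.

An *estimator of degree $\nu$* is any map $E(c)=A_c/B_c$ on $\mathfrak C_+$ with $\Gamma E(c)=c$, where the polynomials are positive, $B_c\in V_{\nu\Lambda}$, and the degree of $A_c$ is bounded independently of $c$. It is *uniformly stable* if there is $L<\infty$ such that
$$\|\log E(\Gamma\Phi)-\log E(\Gamma\Psi)\|_\infty\le L\,\|\log\Phi-\log\Psi\|_\infty \tag{18}$$
for all positive continuous $\Phi,\Psi$. In other words, a change of one decibel in the true spectrum moves the estimate by at most $L$ decibels.

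We shall use the functions
$$b_{2k}(t)=(2-2\cos t)^k,\qquad b_{2k+1}(t)=b_{2k}(t)\sin t.$$
The functions $b_0,\dots,b_{2k}$ span the trigonometric polynomials of degree at most $k$. Also, $w^{-j}b_j(w\xi)\to\xi^j$ locally uniformly as $w\to0$.

**Lemma 4.** *If $\nu>d/2+1$, there is $C=C(d,\nu)$ such that, for all $u\in V$ and all positive $Q\in V$,*
$$\|u/Q\|_\infty^2\int Q^{1-\nu}\,\mathrm d\mu\le C\int u^2Q^{-\nu-1}\,\mathrm d\mu.$$

*Proof.* After a translation and a scaling, $Q=1+\sum_j\gamma_j(1-\cos\theta_j)$ with $\gamma_j\ge0$. Put $w_j=(1+\gamma_j)^{-1/2}$ and $\theta_j=w_j\xi_j$. On $[-\pi,\pi]^d$, the polynomial $Q$ is comparable to $1+|\xi|^2$, with constants depending only on $d$. Since $2\nu-2>d$,
$$\int Q^{1-\nu}\,\mathrm d\mu\le C_1\prod_jw_j.$$

Let $a$ be the coefficient vector of $u$ in the basis $1,\ b_1(\theta_j)/w_j,\ b_2(\theta_j)/w_j^2$. Then $\|u/Q\|_\infty\le C_2|a|$. The Gram matrix of this basis on $\xi\in[-1,1]^d$ extends continuously to $w\in[0,1]^d$ and is positive definite there. Restricting the integral to this cube gives
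$$\int u^2Q^{-\nu-1}\,\mathrm d\mu\ge C_3|a|^2\prod_jw_j,\qquad C_3>0.$$
The three estimates prove the claim. ∎

**Theorem 3.** *For complex fields, nearest-neighbor lags and an integer $\nu\ge1$, a uniformly stable estimator of degree $\nu$ exists if and only if $\nu>d/2+1$. In that case one can take $E(c)=Q^{-\nu}$ with $Q\in V$ positive.*

*Proof.* *Sufficiency.* Minimize $\langle c,Q\rangle+(\nu-1)^{-1}\int Q^{1-\nu}\mathrm d\mu$ over positive $Q\in V$. Since $2(\nu-1)>d$, the integral diverges at the boundary. As in the proof of Theorem 2, there is a unique minimizer. It is analytic in $c$ and satisfies $\Gamma(Q^{-\nu})=c$.

Put $g=\log(\Psi/\Phi)$ and $\Phi_t=e^{tg}\Phi$ for $0\le t\le1$. Let $Q_t$ correspond to $\Gamma\Phi_t$, and put $u=\partial_tQ_t$. Differentiate the moment equations and pair the result with $u$:
$$\nu\int u^2Q_t^{-\nu-1}\,\mathrm d\mu=-\int ug\Phi_t\,\mathrm d\mu\le\|g\|_\infty\|u/Q_t\|_\infty\int Q_t\Phi_t\,\mathrm d\mu.$$
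The last integral equals $\int Q_t^{1-\nu}\mathrm d\mu$, because $Q_t\in V$. By Lemma 4,
$$\|\partial_t\log Q_t^{-\nu}\|_\infty=\nu\|u/Q_t\|_\infty\le C\|g\|_\infty.$$
Integration in $t$ gives (18).

*Necessity.* Let $E$ satisfy (18), and put $D(\theta)=\sum_j(1-\cos\theta_j)$. For $0<w\le1$ and $x\in\mathbb T^d$, let $\Phi_{w,x}$ be the probability density proportional to $(w^2+D(\theta-x))^{-d-2}$. Put $\Psi_{w,x}=E(\Gamma\Phi_{w,x})$. Since $1$ and $D(\cdot-x)$ belong to $V$, this is also a probability density, and
$$\int D(\theta-x)\Psi_{w,x}\,\mathrm d\mu=\int D(\theta-x)\Phi_{w,x}\,\mathrm d\mu\le Cw^2. \tag{19}$$

Let $\rho_w$ be the image of $\Psi_{w,0}\,\mathrm d\mu$ on $(-\pi,\pi]^d$ under $\theta\mapsto\xi=\theta/w$. These measures have uniformly bounded second moments. Along a sequence $w\to0$, they converge weakly to a probability measure $\rho$ on $\mathbb R^d$ with finite second moment.

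We claim that $\rho$ has full support. Fix $\xi_0\in\mathbb R^d$ and $s\in(0,1)$. The ratio $\Phi_{sw,w\xi_0}/\Phi_{w,0}$ lies between two positive constants independent of $w$. By (18), $\Psi_{w,0}\ge\gamma\Psi_{sw,w\xi_0}$, with $\gamma>0$ independent of $w$.

By (19) and Chebyshev's inequality, $\Psi_{sw,w\xi_0}$ has mass at least $1/2$ within distance $C_1sw$ of $w\xi_0$, where $C_1$ depends only on $d$. Thus $\rho$ gives mass at least $\gamma/2$ to the closed ball of radius $C_1s$ about $\xi_0$. Since $s$ and $\xi_0$ are arbitrary, the claim follows.

Write $\mathrm d\rho_w=(\tilde A_w/\tilde B_w)\,\mathrm d\xi$ on the rescaled fundamental domain. The numerator and denominator are linear combinations of the functions
$$\prod_jw^{-\alpha_j}b_{\alpha_j}(w\xi_j).$$
We have $\sum_j\alpha_j\le2\nu$ for $\tilde B_w$, and $\sum_j\alpha_j$ is bounded independently of $w$ for $\tilde A_w$. Normalize the coefficient vector of $\tilde B_w$ to have length one. Along a subsequence, $\tilde B_w$ converges locally uniformly to a nonzero algebraic polynomial $B_\infty\ge0$ of degree at most $2\nu$.

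The integrals of $\tilde A_w$ over the unit cube are bounded, because $\tilde A_w\,\mathrm d\xi=\tilde B_w\,\mathrm d\rho_w$. Its coefficients are therefore bounded as well. Otherwise, normalization would produce a nonzero nonnegative polynomial with integral zero on that cube. Passing to a further subsequence, we obtain a polynomial $A_\infty\ge0$ with
$$A_\infty\,\mathrm d\xi=B_\infty\,\mathrm d\rho.$$
Since $\rho$ has full support, $A_\infty\ne0$. The degree bound on $B_\infty$ gives
$$\int_{\mathbb R^d}A_\infty(\xi)\,(1+|\xi|^2)^{1-\nu}\,\mathrm d\xi\le C\int(1+|\xi|^2)\,\mathrm d\rho<\infty.$$
The spherical mean of $A_\infty$ is a nonzero nonnegative polynomial in the radius. It is therefore bounded away from zero for large radii, and the integral can be finite only if $2\nu-2>d$. ∎

**Remark 2.** For $d=3$, the threshold is $\nu\ge3$. Thus, for complex nearest-neighbor data, no estimator of degree two is uniformly stable, although $\nu=2$ satisfies the regularity condition of [1].

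## VII. Conclusions

Exact, positive and real-analytic rational covariance extension is possible in every dimension $d\ge2$, with denominator order at most $2n+2$ and numerator order at most $3n+3$ for lags in $\{-n,\dots,n\}^d$. Adding such a term gives a well-posed approximate solution of the $\nu$-moment problem with no relation between $\nu$ and $d$. For complex nearest-neighbor data, uniform log-spectral stability has the exact threshold $\nu>d/2+1$.

The estimator of Theorem 1 is not canonical, and its tuning functions are obtained by compactness, so we give no bound on its computational cost. It is not a cascade of identical filters, and we do not address spectral factorization. We have not proved that the orders $2n+2$ and $3n+3$ are minimal, nor determined the threshold for uniform stability on other index sets.
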